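# Weak Convergence of the Empirical Process on Planar Convex Sets by Rescaling

Claude

*Autonomous unpublished manuscript*

**Summary.** Bolthausen proved that the empirical process of independent uniform points in the unit square, indexed by the closed convex subsets of the square, converges weakly to a Gaussian process with continuous paths. We give a short proof based on the affine invariance of the uniform distribution. It bounds the modulus of continuity of the process by a small multiple of the process's own supremum. No entropy estimate, chaining or exponential inequality is needed, and the continuity of the limit is obtained along the way.

## §0. Introduction

Let $X_1,X_2,\dots$ be independent and uniformly distributed on $I^2=[0,1]^2$. Write $\lambda$ for Lebesgue measure and, for Borel sets $C\subset I^2$, put

$$Y_n(C)=n^{-1/2}\sum_{i=1}^n\bigl(1_C(X_i)-\lambda(C)\bigr).$$

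Bolthausen [4] showed that $Y_n$, restricted to the class $S$ of closed convex subsets of $I^2$, converges weakly to a continuous Gaussian process. The aim of this paper is a simpler proof of his theorem.

The proof in [4] rests on Dudley's estimate [9] of the metric entropy of $S$. Convex sets are approximated from both sides at every dyadic scale, and the approximations are chained by Bernstein's inequality. The continuity of the limit is taken from Gaussian process theory. The usual proof today has the same two parts: Bronshtein's entropy bound [6], and the bracketing central limit theorem of Dudley [10] or Ossiander [12] (see [11, 13]). That route also covers distributions with a bounded density. Like [4], we treat the uniform distribution.

We replace both parts by one observation. If two convex sets are within distance $k^{-2}$, their difference is covered by $O(k)$ rectangles of area $O(k^{-3})$, taken from a fixed list of $O(k^5)$. An affine map turns each rectangle into $I^2$ and preserves convexity and uniformity. So inside each rectangle we meet the original problem again, multiplied by the square root of the area. Taking a maximum over the list costs a factor $O(k^{5/12})$ in $L^{12}$. The modulus of continuity of $Y_n$ is therefore bounded in terms of the supremum of the process, with a coefficient of order

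$$k\cdot k^{-3/2}\cdot k^{5/12}=k^{-1/12}.$$

One large value of $k$ shows that the supremum is bounded in $L^{12}$. Letting $k\to\infty$ then gives equicontinuity.

The ingredients have precedents. The net used in §2 goes back to Dudley [9] and to Bronshtein and Ivanov [7]. Coverings by thin caps and Voronoi cells are familiar in polytope approximation [1, 2], and Beck [3] cut convex sets into small triangles to estimate their discrepancy. Bounding an optimal constant by itself after a parabolic rescaling is the "induction on scales" of harmonic analysis (see e.g. [5]). I know of no earlier use of that device for this theorem.

Measurability is settled in §1, the rectangles are constructed in §2, and the theorem is stated and proved in §3. Apart from textbook probability and convexity, the only result quoted is the measurable projection theorem. It serves, as analytic sets do in [4], to define the law of $Y_n$.

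## §1. Notation and Measurability

We give $S$ the Hausdorff metric $\delta$, which makes it compact by Blaschke's theorem. The empty set is left out; it would be an isolated point at which all our processes vanish. Let $B(S)$ be the space of bounded Borel functions on $S$ with the supremum norm $\|\cdot\|$, and let $C(S)$ be the subspace of continuous functions. Let $\mathscr S'$ be the $\sigma$-algebra on $B(S)$ generated by the balls and the evaluations $f\mapsto f(A)$. Put

$$w(f,\eta)=\sup\{|f(A)-f(B)|:\ \delta(A,B)<\eta\}.$$

As in [4], the underlying probability space $(\Omega,\mathscr A,P)$ is complete.

**Proposition 1.** *$Y_n$ is a measurable map from $(\Omega,\mathscr A)$ to $(B(S),\mathscr S')$.*

*Proof.* The set $\{(A,x):x\in A\}$ is closed in $S\times I^2$. Hence $\lambda$ is Borel on $S$, by Fubini's theorem, and $Y_n(A,\omega)$ is jointly measurable. This takes care of the evaluations.

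For $g\in B(S)$, the set $\{\|Y_n-g\|>r\}$ is the projection on $\Omega$ of the measurable set $\{(A,\omega):|Y_n(A,\omega)-g(A)|>r\}$. The measurable projection theorem [8, §8.4] says that if $\Omega$ is complete and $T$ is Polish, then every product-measurable subset of $T\times\Omega$ has a measurable projection on $\Omega$. This takes care of the balls. ∎

Let $S_0\subset S$ be the countable class of convex hulls of finitely many rational points. Every $A\in S$ is the intersection, and the $\delta$-limit, of a decreasing sequence $A_j\in S_0$: take the convex hull of the closed dyadic subsquares of $I^2$ of side $2^{-j}$ that meet $A$. Since $Y_n(A_j)\to Y_n(A)$, the suprema defining $D_n=\|Y_n\|$ and $w(Y_n,\eta)$ may be taken over $S_0$. Both are thus Borel functions of the sample.

We shall also use that

$$|Y_n(C)|\le D_n\quad\text{for every convex Borel set }C\subset I^2.\tag{1.1}$$

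Indeed, $C$ has a compact subset with the same sample points and nearly the same area, and the convex hull of this subset is compact and lies in $C$.

## §2. Covering a Difference of Convex Sets by Rectangles

Fix an integer $k\ge8$ and put $h=1/k$. Let $\mathscr R_k$ consist of the rectangles

$$R(a,v)=\{x\in\mathbb R^2:\ |\langle x-a,v\rangle|\le4h^2,\ \ |\langle x-a,v^\perp\rangle|\le3h\},$$

where $a\in h^2\mathbb Z^2\cap I^2$, $v$ is one of $4k$ equally spaced unit vectors, and $v^\perp$ is $v$ turned through a right angle. There are at most $5k^5$ of them. Each has area $48k^{-3}$ and diameter less than $1$.

**Proposition 2.** *If $A,B\in S$ and $\delta(A,B)\le k^{-2}$, then $B\setminus A$ is covered by $6k$ disjoint convex Borel sets, each contained in a member of $\mathscr R_k$.*

*Proof.* The points at distance $1$ from $A$ form a closed convex curve $\Gamma$ in $[-1,2]^2$, so $\Gamma$ has length at most $12$. Choose $y_1,\dots,y_{6k}\in\Gamma$ such that every point of $\Gamma$ is within $h$ of one of them. Write $y_j=z_j+u_j$, where $z_j$ is the point of $A$ nearest to $y_j$. Then $|u_j|=1$, and $\langle z-z_j,u_j\rangle\le0$ for all $z\in A$.

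Let $W_j$ be the set of points of the plane for which $y_j$ is the nearest of the chosen points, ties going to the smallest index. Each $W_j$ is a finite intersection of open or closed half-planes, and the $W_j$ partition the plane. It suffices to find $R_j\in\mathscr R_k$ containing $(B\setminus A)\cap W_j$, for then the sets $W_j\cap R_j$ have the required properties.

Let $x\in(B\setminus A)\cap W_j$. Write $x=z+tu$, where $z$ is the point of $A$ nearest to $x$, $|u|=1$ and $0<t\le h^2$. The point $y=z+u$ lies on $\Gamma$, so $|y_i-y|\le h$ for some $i$. Since

$$\langle y_i-y,u\rangle=\langle z_i-z,u\rangle+\langle u_i,u\rangle-1\le0,$$

we have

$$|y_j-x|^2\le|y_i-x|^2=|(y_i-y)+(1-t)u|^2\le h^2+1 .$$

Put $s=\langle x-z_j,u_j\rangle$. Substituting $y_j=z_j+u_j$ in the last inequality gives $|x-z_j|^2\le2s+h^2$. On the other hand, $s=\langle z-z_j,u_j\rangle+t\langle u,u_j\rangle\le h^2$. Together these give

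$$|x-z_j|\le2h,\qquad|\langle x-z_j,u_j\rangle|\le h^2.\tag{2.1}$$

Choose $R_j=R(a,v)\in\mathscr R_k$ with $|a-z_j|\le h^2$ and $|v-u_j|\le h$. By (2.1), $|x-a|\le3h$ and $|\langle x-a,v\rangle|\le h^2+2h\cdot h+h^2$. So $x\in R_j$. ∎

## §3. Weak Convergence

Let $\mu^n$ be the law of $Y_n$ on $(B(S),\mathscr S')$. For bounded $F:B(S)\to\mathbb R$, let $\int^*F\,d\mu^n$ be the infimum of the integrals of the $\mathscr S'$-measurable majorants of $F$, and let $\int_*F\,d\mu^n=-\int^*(-F)\,d\mu^n$. The following is Theorem 1 of [4], together with the existence of the limit.

**Theorem 1.** *There is a centred Gaussian measure $\mu$ on $C(S)$ with covariance $\lambda(A\cap B)-\lambda(A)\lambda(B)$, and $\mu^n\to\mu$ (weak\*). That is, for every bounded continuous $F:B(S)\to\mathbb R$,*

$$\lim_{n\to\infty}\int_*F\,d\mu^n=\lim_{n\to\infty}\int^*F\,d\mu^n=\int F\,d\mu .$$

Write $\|\cdot\|_{12}$ for the norm of $L^{12}(P)$, and set

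$$M_n=\max_{1\le m\le n}\|D_m\|_{12}.$$

This is finite, because $D_m\le\sqrt m$. We recall that moments converge in the de Moivre–Laplace theorem: if $N$ is binomial with parameters $n$ and $r$, then

$$\bigl\|(N-nr)/\sqrt n\bigr\|_{12}\to\gamma\sqrt{r(1-r)}\quad(n\to\infty),\tag{3.1}$$

where $\gamma=10395^{1/12}<3$ is the $L^{12}$-norm of a standard normal variable.

**Lemma 1.** *Let $R\subset\mathbb R^2$ be a closed rectangle of area $r>0$ and diameter less than $1$. There are random variables $Z_n(R)$ such that, almost surely, $|Y_n(C)|\le Z_n(R)$ for all convex Borel sets $C\subset R\cap I^2$, and*

$$\|Z_n(R)\|_{12}\le3\sqrt r\,(M_n+1)\quad\text{for }n\ge n_0(r).$$

*Proof.* Since $R$ may stick out of the square, we repeat the sample periodically. Reduction modulo $\mathbb Z^2$ is injective on $R$, so each $X_i$ has at most one integer translate in $R$. It has one with probability $r$, and the translate is then uniform on $R$. The number $N$ of translates of $X_1,\dots,X_n$ in $R$ is thus binomial with parameters $n$ and $r$.

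Let $\phi$ be an affine bijection of $R$ onto $I^2$, and let $Y'$ be the normalized empirical process of the images of these $N$ points under $\phi$ (with $Y'=0$ if $N=0$). Given $N=m\ge1$, the images are independent and uniform on $I^2$, so $D'=\|Y'\|$ has the law of $D_m$.

Almost surely no $X_i$ lies on the boundary of $I^2$. Then the translates in a Borel set $C\subset R\cap I^2$ are just the sample points in $C$. As $\lambda(\phi C)=\lambda(C)/r$, we get

$$Y_n(C)=\sqrt{N/n}\;Y'(\phi C)+\frac{\lambda(C)}{r}\cdot\frac{N-nr}{\sqrt n}.$$

If $C$ is convex, so is $\phi C$. By (1.1) we may therefore take

$$Z_n(R)=\sqrt{N/n}\;D'+|N-nr|/\sqrt n .$$

Conditioning on $N$, which is at most $n$, gives

$$\|Z_n(R)\|_{12}\le M_n\bigl\|\sqrt{N/n}\bigr\|_{12}+\bigl\|(N-nr)/\sqrt n\bigr\|_{12}.$$

The first norm on the right tends to $\sqrt r$ by the law of large numbers. The second tends to a limit below $3\sqrt r$ by (3.1). ∎

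**Lemma 2.** $\displaystyle\lim_{\eta\to0}\limsup_{n\to\infty}\|w(Y_n,\eta)\|_{12}=0.$

*Proof.* Let $k\ge8$ and $\delta(A,B)<k^{-2}$. With the sets $V_1,\dots,V_{6k}$ provided by Proposition 2,

$$Y_n(B\setminus A)=\sum_{j=1}^{6k}\bigl(Y_n(B\cap V_j)-Y_n(A\cap B\cap V_j)\bigr).$$

Every set on the right is convex and lies in a member of $\mathscr R_k$. The same applies with $A$ and $B$ exchanged, and $Y_n(B)-Y_n(A)=Y_n(B\setminus A)-Y_n(A\setminus B)$. Hence, almost surely,

$$w(Y_n,k^{-2})\le24k\max_{R\in\mathscr R_k}Z_n(R).$$

Bound the twelfth power of the maximum by the sum of the twelfth powers, and apply Lemma 1. For $n\ge n_1(k)$ this gives

$$\|w(Y_n,k^{-2})\|_{12}\le24k\,(5k^5)^{1/12}\cdot3\,(48k^{-3})^{1/2}(M_n+1)=c\,k^{-1/12}(M_n+1),\tag{3.2}$$

where $c$ is an absolute constant. It remains to show that $M_n$ is bounded.

Fix one $k$ with $c\,k^{-1/12}\le\frac12$. By compactness, $S$ is covered by open balls of radius $k^{-2}$ with centres $A_1,\dots,A_l$, and then

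$$D_n\le\sum_{i=1}^l|Y_n(A_i)|+w(Y_n,k^{-2}).$$

By (3.1), the sum is bounded in $L^{12}$ uniformly in $n$. So (3.2) gives a constant $K$ with

$$\|D_n\|_{12}\le K+\tfrac12M_n\quad\text{for all }n,$$

the finitely many $n<n_1(k)$ being absorbed in $K$. Since $M_n$ is nondecreasing, $M_n\le K+\frac12M_n$. Since it is finite, $M_n\le2K$. Now insert this bound in (3.2) and let $k\to\infty$. ∎

*Proof of Theorem 1.* What remains is the standard passage from equicontinuity to weak convergence. We carry it out in full because the majorants have to be $\mathscr S'$-measurable. Put $\varepsilon(\eta)=\limsup_nE\,w(Y_n,\eta)$. By Lemma 2, $\varepsilon(\eta)\to0$ as $\eta\to0$.

We first construct $\mu$. Let $G$ be a centred Gaussian process on the countable set $S_0$ with the stated covariance, which is the covariance of $Y_n$. Apply the multivariate central limit theorem and Fatou's lemma on finite subsets of $S_0$, and let these increase to $S_0$. This gives

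$$E\sup\{|G(A)-G(B)|:\ A,B\in S_0,\ \delta(A,B)<\eta\}\le\varepsilon(\eta).$$

So $G$ is almost surely uniformly continuous on $S_0$ and extends to a random element of $C(S)$. For the decreasing approximations of §1 we have $G(A_j)\to G(A)$ and $\lambda(A_j\cap B_j)\to\lambda(A\cap B)$. The extension is therefore centred Gaussian with the stated covariance. Let $\mu$ be its law.

For $\eta>0$, cover $S$ by finitely many open balls of radius $\eta$, with centres $A_i$, and let $(\psi_i)$ be a subordinate continuous partition of unity. Put $T_\eta f=\sum_if(A_i)\psi_i$, so that

$$\|f-T_\eta f\|\le w(f,\eta).$$

The map $T_\eta$ is $\mathscr S'$-measurable with values in a finite-dimensional space. Since $\|f-g\|$ is $\mathscr S'$-measurable in $f$ and continuous in $g$, the function $f\mapsto\|f-T_\eta f\|$ is $\mathscr S'$-measurable too.

Now let $F$ be bounded and continuous, and for $L>0$ put

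$$F_L(f)=\sup_{g\in B(S)}\bigl(F(g)-L\|f-g\|\bigr).$$

These functions are uniformly bounded, $F_L$ is $L$-Lipschitz, and $F_L\downarrow F$ as $L\to\infty$. Hence

$$F(f)\le F_L(T_\eta f)+L\|f-T_\eta f\|,$$

and the right side is $\mathscr S'$-measurable. Its first term is a bounded continuous function of finitely many values $f(A_i)$. The multivariate central limit theorem thus gives

$$\limsup_{n\to\infty}\int^*F\,d\mu^n\le E\,F_L(T_\eta G)+L\,\varepsilon(\eta).$$

Let $\eta\to0$, so that $\|T_\eta G-G\|\to0$ almost surely, and then let $L\to\infty$. By bounded convergence,

$$\limsup_{n\to\infty}\int^*F\,d\mu^n\le\int F\,d\mu .$$

Applied to $-F$, this gives $\liminf_n\int_*F\,d\mu^n\ge\int F\,d\mu$, and the theorem follows. ∎
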